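# Concavity Margins and Symbol Extensions for the Sum-Rate Maximization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic spectrum management, $K$ users distribute their powers over common tones and treat crosstalk as noise. When the sum-rate is concave, the allocation problem is convex and time sharing cannot improve its solution. We ask whether concavity also rules out a gain from *symbol extension*. In a symbol extension, each user sends correlated, circularly symmetric Gaussian symbols over $d$ successive uses of a tone, and the spectral mask bounds the eigenvalues of their covariance matrix.

We show that it does not, and we determine the order of the margin that is needed. If the tone-rate functions remain concave when the masks are multiplied by $K$, then the covariance problem is convex for every $d$ and symbol extension gains nothing. In contrast, for every sufficiently large $K$ there is a system that remains strictly concave when the masks are multiplied by $10^{-6}K$, and in which symbol extension strictly beats the optimal power allocation.

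We also prove that blocks of length two never help a concave system, and we classify the channels whose tone-rate function is concave at all powers.

## Contents

1. Introduction
2. Channel model and the extended sum-rate maximization problem
3. Concavity analyses for the extended sum-rate function
4. Concave systems that gain from symbol extension
5. Conclusion

Appendix A. Proof of Proposition 4

## 1 Introduction

Dynamic spectrum management describes the signal of each user by one number per tone, its power. The sum-rate is a nonconcave function of these numbers in general, and maximizing it is NP-hard [12]. Yamamoto [16] gave explicit conditions under which it is concave over the whole feasible region, together with splitting algorithms that then reach a global optimum.

That optimum is global among power allocations. A transmitter can also correlate the symbols that it sends on a tone in successive time slots. Its power is then replaced by a covariance matrix, while the receivers still treat crosstalk as noise. If the covariance matrices of the users commute, the scheme is time sharing in a common basis, and concavity shows that it gains nothing. This argument does not cover matrices that do not commute.

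The related work falls into three groups.

(i) *Tractability of power allocation.* Besides [16], conditions that permit global optimization are given in [11, 15]. They concern scalar powers.

(ii) *Cases in which correlation is useless.* For two users, Nair and Ng [13] showed that temporally correlated Gaussian inputs do not enlarge the Han–Kobayashi region. In our setting the two-user case follows from Fiedler's determinant inequality [8], by which the two covariance matrices may be taken diagonal and oppositely ordered.

(iii) *Cases in which joint signaling is useful.* Interference alignment can exploit differences between tones [5] or asymmetric complex signals [6]. Neither resource is available to circularly symmetric signals on one constant tone.

Does concavity, then, make power allocation optimal for any number of users? If not, how far beyond the masks must concavity extend? To our knowledge these questions have not been considered. We say that a system has *margin* $\Gamma$ if its tone-rate functions remain concave when all masks are multiplied by $\Gamma$. Our results are as follows.

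- Margin $K$ makes the covariance problem convex, with no gain over power allocation, for every block length (Theorem 1).
- For all sufficiently large $K$, margin $10^{-6}K$ does not prevent a strict gain (Theorem 4). The margin needed in the worst case is therefore $\Theta(K)$.
- With margin 1, block length 2 never gains (Theorem 2), whereas block length 128 can gain when there are sufficiently many users (Theorem 4).
- The channels that have every margin are described by weighted forests (Theorem 3).

These statements concern circularly symmetric Gaussian signals, correlated within each tone, with crosstalk treated as noise. They are not capacity results. The counterexamples have very many users, and we prove only that their gain is positive.

Several ideas come from other fields. The special role of the simplex in passing from scalar to matrix inequalities is known from operator systems [9]. The loss incurred on a cube is the subject of the matrix cube problem [3, 10], and its connection with convexity of cubic polynomials on a box appears in [1]. Comparing $\sum_l z_lG_l$ with $\sum_l G_l\otimes G_l$ is a standard device in operator space theory [14], and Pauli matrices are used to separate scalar and matrix values of trilinear forms in [4]. Our contribution is to bring the sum-rate Hessian into a form to which the simplex argument applies, and to turn a separation for polynomials into a rate gain in a concave interference channel.

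Section 2 formulates the problem. Section 3 proves the positive results, Section 4 constructs the counterexamples, and Section 5 concludes.

For a $d\times d$ matrix $U$, we write $\tau U:=d^{-1}\operatorname{tr}U$. On a tuple of matrices, $\tau$ acts componentwise. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_j$ is the $j$th unit vector. An affine function $c+\sum_i c_ix_i$ is evaluated on a tuple of matrices as $cI+\sum_i c_iU_i$.

## 2 Channel model and the extended sum-rate maximization problem

Consider $K$ users and $N$ tones. We first describe one tone and omit its index.

Let $\sigma_k>0$ be the normalized noise power of user $k$, and let $s_k>0$ be its spectral mask. Let $a_{kl}\ge0$ be the normalized crosstalk coefficient from user $l$ to user $k\neq l$, denoted by $\alpha_{lk}$ in [16]. Put $a_{kk}:=0$ and $A:=(a_{kl})$. For a power vector $S\in\mathbb R^K_+$, define

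$$
X_k(S):=\sigma_k+\sum_l a_{kl}S_l,\qquad Y_k(S):=X_k(S)+S_k .
$$

The tone-rate function is

$$
R(S):=\sum_{k=1}^K\bigl(\log Y_k(S)-\log X_k(S)\bigr),
$$

and the masks restrict $S$ to $\Omega:=\prod_k[0,s_k]$.

Now let the users transmit independent, circularly symmetric Gaussian vectors over $d$ uses of the tone, with Hermitian covariance matrices $Q=(Q_1,\dots,Q_K)$. The tone-rate per use becomes

$$
R_{[d]}(Q):=\frac1d\sum_{k=1}^K\bigl(\log\det Y_k(Q)-\log\det X_k(Q)\bigr).
$$

We require the mask to hold in every signal direction, so that $Q$ belongs to

$$
\Omega_{[d]}:=\{Q\mid 0\preceq Q_k\preceq s_kI\ \text{ for all }k\}.
$$

Restoring the tone index $n$ and introducing budgets $P_k>0$, we obtain the extended problem

$$
\begin{aligned}
\text{maximize}\quad&\sum_{n=1}^N R^n_{[d]}(Q^n)\\
\text{subject to}\quad&\sum_{n=1}^N\tau Q^n_k\le P_k\quad(k=1,\dots,K),\\
&Q^n\in\Omega^n_{[d]}\quad(n=1,\dots,N).
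\end{aligned}
\tag{2.1}
$$

Let $v_d$ be its optimal value. The case $d=1$ is the problem studied in [16]. Multiples of the identity show that $v_d\ge v_1$.

**Definition 1.** *A system has margin $\Gamma\ge1$ if $R^n$ is concave over $\Gamma\Omega^n$ for every tone $n$.*

Under the normalization $s^n_k\le P_k$ used in [16], margin 1 is equivalent to concavity of the sum-rate over the feasible region [16, Proposition 2].

## 3 Concavity analyses for the extended sum-rate function

In this section we give conditions under which $v_d=v_1$. They all rest on the inequality

$$
R_{[d]}(Q)\le R(\tau Q). \tag{3.1}
$$

**Proposition 1.**

(a) *If* (3.1) *holds over $\Omega_{[d]}$ on every tone, then $v_d=v_1$.*

(b) *If $R_{[d]}$ is concave over $\Omega_{[d]}$, then* (3.1) *holds over $\Omega_{[d]}$.*

*Proof.* The normalized traces of a feasible point of (2.1) form a feasible power allocation, which gives (a). Both $R_{[d]}$ and $\Omega_{[d]}$ are invariant under simultaneous unitary conjugation of the $Q_k$. The average of $UQ_kU^*$ over the unitary group is $(\tau Q_k)I$. Hence (b) follows from Jensen's inequality. □

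Let $X(S)$ and $Y(S)$ be the diagonal matrices with entries $X_k(S)$ and $Y_k(S)$. Differentiation gives

$$
-x^\top\nabla^2R(S)x=\|Y(S)^{-1}(I+A)x\|_2^2-\|X(S)^{-1}Ax\|_2^2. \tag{3.2}
$$

Suppose that the Hessian is negative semidefinite at some point. Then $(I+A)x=0$ forces $Ax=0$, and hence $x=0$. We may therefore define

$$
M:=A(I+A)^{-1},\qquad W(S):=X(S)^{-1}MY(S).
$$

By (3.2), for every $S\in\mathbb R^K_+$,

$$
\nabla^2R(S)\preceq0\iff\|W(S)\|\le1. \tag{3.3}
$$

The next proposition combines this condition at two points into an inequality that is affine in each of them.

**Proposition 2.** *If $\nabla^2R(S)\preceq0$ and $\nabla^2R(T)\preceq0$, then*

$$
B(S,T):=X(S)X(T)-MY(S)Y(T)M^\top\succeq0 .
$$

*Proof.* Put $D:=X(S)X(T)$ and $C:=D^{-1/2}MY(S)Y(T)M^\top D^{-1/2}$. With $E:=X(T)^{1/2}X(S)^{-1/2}$, we have

$$
ECE^{-1}=W(S)W(T)^\top .
$$

By (3.3), the right-hand side has norm at most one. Thus the eigenvalues of the symmetric matrix $C$ are at most one, and $B(S,T)=D^{1/2}(I-C)D^{1/2}\succeq0$. □

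We can now prove the main positive result. Its hypothesis requires only $K+1$ Hessians per tone.

**Theorem 1.** *Suppose that, on every tone, $\nabla^2R$ is negative semidefinite at the points*

$$
V_0:=0,\qquad V_j:=Ks_je_j\quad(j=1,\dots,K).
$$

*This holds, in particular, if the system has margin $K$. Then, for every $d$, problem* (2.1) *is convex and $v_d=v_1$.*

*Proof.* By Proposition 1, it suffices to show that $R_{[d]}$ is concave over $\Omega_{[d]}$. Fix $Q\in\Omega_{[d]}$ and equip $(\mathbb C^{d\times d})^K$ with the inner product $\langle U,U'\rangle:=\sum_k\tau(U_k^*U'_k)$. Define operators on this space by

$$
(\mathcal XU)_k:=X_k(Q)U_kX_k(Q),\qquad
(\mathcal YU)_k:=Y_k(Q)U_kY_k(Q),\qquad
(\mathcal MU)_k:=\sum_lM_{kl}U_l .
$$

The operators $\mathcal X$ and $\mathcal Y$ are positive definite.

For a tuple $H$ of Hermitian matrices, put $\zeta_k:=\sum_la_{kl}H_l$ and $\eta:=H+\zeta$. Then $\zeta=\mathcal M\eta$, and

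$$
-\frac{\partial^2}{\partial t^2}R_{[d]}(Q+tH)\Big|_{t=0}
=\langle\eta,\mathcal Y^{-1}\eta\rangle-\langle\zeta,\mathcal X^{-1}\zeta\rangle. \tag{3.4}
$$

This is nonnegative if $\|\mathcal X^{-1/2}\mathcal M\mathcal Y^{1/2}\|\le1$, which is equivalent to

$$
\mathcal X-\mathcal M\mathcal Y\mathcal M^*\succeq0. \tag{3.5}
$$

To prove (3.5), set

$$
E_j:=\frac{Q_j}{Ks_j}\quad(j=1,\dots,K),\qquad E_0:=I-\sum_{j=1}^KE_j .
$$

These matrices are positive semidefinite and sum to $I$. Since $X_k$ and $Y_k$ are affine,

$$
X_k(Q)=\sum_{j=0}^KX_k(V_j)E_j,\qquad Y_k(Q)=\sum_{j=0}^KY_k(V_j)E_j .
$$

Let $\mathcal E_{ij}$ be the operator $U\mapsto E_iUE_j$ on $\mathbb C^{d\times d}$. It is positive semidefinite, because $\operatorname{tr}(U^*E_iUE_j)=\|E_i^{1/2}UE_j^{1/2}\|_F^2$. Expanding $\mathcal X$ and $\mathcal Y$ gives

$$
\mathcal X-\mathcal M\mathcal Y\mathcal M^*=\sum_{i,j=0}^KB(V_i,V_j)\otimes\mathcal E_{ij}.
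$$

Every summand is positive semidefinite by Proposition 2. □

No extra margin is needed when concavity is certified by the diagonal dominance condition of [16, Theorem 1]. In our notation, with $\beta_r:=\sigma_r^{-2}-(\sigma_r+s_r)^{-2}$, that condition reads

$$
\frac1{Y_k(s)^2}\ \ge\ \sum_l\Bigl(\frac{a_{kl}}{\sigma_k^2}+\frac{a_{lk}}{\sigma_l^2}\Bigr)+\sum_{l,r}\beta_ra_{rk}a_{rl}\qquad(k=1,\dots,K). \tag{3.6}
$$

Yamamoto's estimates extend to matrices as follows.

**Proposition 3.** *If* (3.6) *holds, then $R_{[d]}$ is concave over $\Omega_{[d]}$ for every $d$.*

*Proof.* Let $\mathcal X_k,\mathcal Y_k$ be the diagonal blocks of $\mathcal X,\mathcal Y$. The spectrum of $\mathcal Y_k^{-1}$ lies in $[Y_k(s)^{-2},\sigma_k^{-2}]$. Moreover, $Y_k(Q)\preceq X_k(Q)+s_kI$, and

$$
\frac1{xx'}-\frac1{(x+s_k)(x'+s_k)}
$$

decreases in each of $x,x'\ge\sigma_k$. Diagonalizing $X_k(Q)$ therefore gives $\mathcal X_k^{-1}-\mathcal Y_k^{-1}\preceq\beta_kI$.

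Put $h_k:=(\tau H_k^2)^{1/2}$. Substituting $\eta=H+\zeta$, we see that (3.4) is at least

$$
\sum_k\Bigl(\frac{h_k^2}{Y_k(s)^2}-\frac{2h_k(Ah)_k}{\sigma_k^2}-\beta_k(Ah)_k^2\Bigr).
$$

By (3.6), the symmetric matrix of this quadratic form is diagonally dominant with nonnegative diagonal. Hence the form is nonnegative. □

For blocks of length two, concavity alone excludes a gain. The proof uses the spherical-mean form of the Weyl calculus for Pauli matrices (cf. [2]), which we derive directly.

**Theorem 2.** *If a system has margin $1$, then $v_2=v_1$.*

*Proof.* Let $Q\in\Omega_{[2]}$ and $\bar S:=\tau Q$. Write

$$
Q_k=\bar S_kI+\sum_{j=1}^3U_{kj}\Sigma_j,
$$

where $\Sigma_1,\Sigma_2,\Sigma_3$ are the Pauli matrices and $U\in\mathbb R^{K\times3}$. The eigenvalues of $Q_k$ are $\bar S_k\pm\|U^\top e_k\|_2$. Thus $\bar S+U\omega\in\Omega$ whenever $\|\omega\|_2\le1$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$, and put

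$$
g(r):=\mathbb E\,R(\bar S+rU\omega).
$$

This function is smooth, even and concave on $[-1,1]$. Hence $g(1)\le g(0)$ and $g'(1)\le0$.

Let $\ell$ be one of the affine functions $X_k,Y_k$, and put $b:=\ell(\bar S)$ and $c:=\|U^\top\nabla\ell\|_2$. The eigenvalues of $\ell(Q)$ are $b\pm c$. The projection of $\omega$ on a unit vector is uniform on $[-1,1]$, so

$$
r\,\mathbb E\log\ell(\bar S+rU\omega)=\frac12\int_{-r}^r\log(b+ct)\,dt .
$$

The derivative of the right-hand side at $r=1$ is $\frac12\log\det\ell(Q)$. Adding these identities with their signs in $R$, we obtain

$$
R_{[2]}(Q)=g(1)+g'(1)\le g(0)=R(\tau Q).
$$

Proposition 1(a) completes the proof. □

Finally, we determine the channels that have every margin.

**Theorem 3.** *The function $R$ is concave over $\mathbb R^K_+$ if and only if the users form a rooted forest, with a weight $\gamma_l>0$ on the edge from each non-root $l$ to its parent, such that:*

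(a) *$a_{kl}$ is the product of the weights on the path from $l$ to $k$ when $k$ is a proper ancestor of $l$, and is zero otherwise;*

(b) *$\sum_{l\text{ child of }k}\gamma_l^2\sigma_l^2\le\sigma_k^2$ for every $k$.*

*Proof.* Suppose that $R$ is concave over $\mathbb R^K_+$. Draw an arc $j\to k$ whenever $M_{kj}\ne0$. Fix $l$, put $O_l:=\{k\mid a_{kl}>0\}$, and let $S=te_l$ with $t\to\infty$.

If $j\in O_l\cup\{l\}$ and $k\notin O_l$, then $Y_j(S)\to\infty$ and $X_k(S)=\sigma_k$. So (3.3) forces $M_{kj}=0$. Every path of positive length from $l$ therefore ends in $O_l$. Since $l\notin O_l$ and $l$ was arbitrary, the graph is acyclic. From $I-M=(I+A)^{-1}$ we obtain the finite expansion

$$
A=M+M^2+\cdots. \tag{3.7}
$$

If $l$ has an out-neighbor, let $k$ be the first one in a topological order. The arc $l\to k$ is then the only path from $l$ to $k$. Hence $M_{kl}=a_{kl}>0$ and $W_{kl}(te_l)\to1$. A second out-neighbor $k'$ would satisfy $W_{k'l}(te_l)\to M_{k'l}/a_{k'l}\ne0$, so column $l$ of $W$ would eventually have norm greater than one. Thus each vertex has at most one out-neighbor, which we call its parent. With $\gamma_l:=M_{kl}$, (3.7) gives (a).

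Now assume (a). Then $M$ is the weighted adjacency matrix of the forest and has at most one nonzero entry per column. So $WW^\top$ is diagonal, and (3.3) becomes

$$
\sum_{l\text{ child of }k}\gamma_l^2Y_l(S)^2\le X_k(S)^2\qquad(k=1,\dots,K). \tag{3.8}
$$

At $S=0$ this is (b). Conversely, $A=M(I+A)$ gives

$$
X_k(S)=\sigma_k+\sum_{l\text{ child of }k}\gamma_l\bigl(Y_l(S)-\sigma_l\bigr).
$$

The summands are nonnegative. Therefore (b), the triangle inequality and $\|\cdot\|_2\le\|\cdot\|_1$ imply (3.8) for all $S\geq0$. □

**Corollary 1.** *If every tone satisfies the conditions of Theorem 3, then $v_d=v_1$ for all $d$, even when the masks are removed.*

*Proof.* The budgets imply $Q^n_k\preceq dP_kI$. Apply Theorem 1 with $s^n_k=dP_k$. □

**Remark 1.** Weakening the crosstalk can destroy concavity. Take three users with unit noise, $a_{21}=a_{31}=a_{32}=t$, and no other crosstalk. By Theorem 3, $R$ is concave at all powers for $t=0$ and $t=1$, but not for any $0<t<1$.

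## 4 Concave systems that gain from symbol extension

In this section we show that the margin in Theorem 1 has the right order. Subsection 4.1 constructs concave cubic polynomials that violate the analogue of (3.1). Subsection 4.2 replaces them by sums of rational functions of at most two variables. Subsection 4.3 realizes such sums in an interference channel.

All covariance matrices in this section are real symmetric. For such matrices, $\tau(U_iU_jU_k)$ does not depend on the order of the factors. A polynomial $f$ of degree at most three therefore has a well-defined matrix extension $\widehat f(U)$, obtained by substituting the matrices and applying $\tau$. By multilinearity, a product of three affine functions $abc$ has extension $\tau(a(U)b(U)c(U))$.

We also use linear combinations of the following functions, where $i=j$ is allowed:

$$
\phi_{ij}(u):=\frac{u_iu_j}{1+u_i},\qquad
\widehat\phi_{ij}(U):=\tau\bigl(U_i(I+U_i)^{-1}U_j\bigr). \tag{4.1}
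$$

**Definition 2.** *Let $\Gamma\ge1$. A function $f$ of either kind is a $(\Gamma,d)$-violator if there are numbers $s_i>0$ and real symmetric $d\times d$ matrices $0\prec U_i\prec s_iI$ such that*

$$
\nabla^2f\prec0\ \text{ on }\prod_i[0,\Gamma s_i],\qquad \widehat f(U)>f(\tau U). \tag{4.2}
$$

Adding an affine function affects neither condition in (4.2).

### 4.1 Cubic violators

Put $\kappa:=300^2$. We need matrices whose scalar combinations are small, while the average of their tensor squares has a large third moment. The following proposition is proved in Appendix A.

**Proposition 4.** *For every sufficiently large $d$ and $m:=d^6$, there are real symmetric $d\times d$ matrices $G_1,\dots,G_m$ such that:*

(a) *$\|G_l\|<3$ for all $l$;*

(b) *$\|\sum_lz_lG_l\|\le3\sqrt\kappa\,(\|z\|_\infty+\|z\|_1/\kappa)$ for all $z\in\mathbb R^m$;*

(c) *$T:=m^{-1}\sum_lG_l\otimes G_l$ satisfies $\operatorname{tr}T^2\le3$ and $\operatorname{tr}T^3\ge3/4$.*

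We will also use the matrix $J:=\xi\xi^\top+\Pi$ on $\mathbb R^d\otimes\mathbb R^d$, where $\xi:=\sum_ie_i\otimes e_i$ and $\Pi$ exchanges the two factors. Its eigenvalues are $d+1$, $1$ and $-1$, with multiplicities $1$, $d(d+1)/2-1$ and $d(d-1)/2$. Hence

$$
\operatorname{tr}J^2=2d(d+1),\qquad \operatorname{tr}J^3=(d+1)^3+d-1. \tag{4.3}
$$

**Proposition 5.**

(a) *For every sufficiently large $d$, there is a cubic $(d^6/\kappa,d)$-violator in $2d^6$ variables whose homogeneous cubic part is a sum of at most $d^6$ cubes of linear forms.*

(b) *There is a cubic $(1,128)$-violator.*

*Proof.* (a) Take the matrices of Proposition 4, and put $\Gamma:=m/\kappa\ge1$ and $\theta:=9/\sqrt\kappa=0.03$. For $y=(y^+,y^-)\in\mathbb R^{2m}$, define

$$
Z(y):=\frac3m\sum_l(y_l^+-y_l^-)G_l,\qquad
\mu(y):=\frac1m\sum_l(y_l^++y_l^-).
$$

On $[0,\Gamma]^{2m}$ we have $\|y^+-y^-\|_\infty\le m/\kappa$ and $\|y^+-y^-\|_1\le m\mu$. Proposition 4(b) gives

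$$
\|Z(y)\|\le\theta(1+\mu(y)). \tag{4.4}
$$

Consider

$$
f_0:=\operatorname{tr}Z^3-4\theta(1+\mu)\operatorname{tr}Z^2-\Lambda\mu^2 .
$$

Along a direction in which $Z$ and $\mu$ have derivatives $\dot Z$ and $\dot\mu$, its second derivative is

$$
\begin{aligned}
&6\operatorname{tr}(Z\dot Z^2)-8\theta(1+\mu)\|\dot Z\|_F^2-16\theta\dot\mu\operatorname{tr}(Z\dot Z)-2\Lambda\dot\mu^2\\
&\qquad\le-2\theta\|\dot Z\|_F^2+16\theta\|Z\|_F\|\dot Z\|_F|\dot\mu|-2\Lambda\dot\mu^2,
\end{aligned}
$$

where we used (4.4) and $\mu\ge0$. Since $Z$ is bounded on the box, $f_0$ is concave there for sufficiently large $\Lambda$.

Take all masks equal to one and $U_l^\pm:=\frac12(I\pm G_l/3)$. Then $0\prec U_l^\pm\prec I$, $\mu(U)=I$ and $U_l^+-U_l^-=G_l/3$. Consequently,

$$
\widehat f_0(U)=\frac{\operatorname{tr}T^3-8\theta\operatorname{tr}T^2}{d}-\Lambda
\ge\frac{0.75-0.72}{d}-\Lambda>-\Lambda .
$$

At $y=\tau U$ we have $\mu=1$ and $\|Z\|\le2\theta$, so $f_0(\tau U)\le-\Lambda$. Thus $f:=f_0-\varepsilon\|y\|_2^2$ satisfies (4.2) for small $\varepsilon>0$.

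The cubic part of $f$ is a form in $\mu$ and the entries of $Z$, that is, in at most $d(d+1)/2+1\le d^2$ linear forms. Cubic forms in $d^2$ variables make up a space of dimension at most $d^6$, which is spanned by cubes of linear forms. Real coefficients can be absorbed into the cubes. This proves (a).

(b) Let $d=128$ and $m=d(d+1)/2$. Let $D_1,\dots,D_m$ be the real matrices among the sevenfold tensor products of $I,\Sigma_1,\Sigma_2,\Sigma_3$. They form a basis of the real symmetric matrices, with $D_l^2=I$ and $\operatorname{tr}(D_lD_j)=d\delta_{lj}$. Completeness of this basis gives

$$
\frac1m\sum_lD_l\otimes D_l=\frac{J}{d+1}.
$$

Put $Z(y):=m^{-1}\sum_l(2y_l-1)D_l$ and $f:=\operatorname{tr}Z^3-\frac25\operatorname{tr}Z^2$. On $[0,1]^m$ we have $\|Z\|\le\|Z\|_F\le\sqrt{d/m}<1/8$. Hence $f\le0$ there, and its second derivative along any direction is at most $(\frac34-\frac45)\|\dot Z\|_F^2$. The map $Z$ is injective, so $\nabla^2f\prec0$.

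For $U_l:=\frac12(I+0.9D_l)$, (4.3) gives

$$
\widehat f(U)\ge\frac{0.9^3-0.8\cdot0.9^2}{d}>0\ge f(\tau U).\qquad\square
$$

### 4.2 Reduction to pairwise rational functions

The channel of Subsection 4.3 produces only the functions (4.1). We reach this class by adding two variables for each cube. The added variables must preserve concavity over their whole box, including the points far from their intended values.

**Proposition 6.** *Let $f$ be a cubic $(\Gamma,d)$-violator in $p$ variables whose cubic part is a sum of $r$ cubes of linear forms. Then there is a $(\Gamma,d)$-violator of the form $\Psi=\sum_{i,j}b_{ij}\phi_{ij}$ in $p+2r$ variables.*

*Proof.* Write $f(y)=f_2(y)+\sum_{j=1}^r\ell_j(y)^3$, where $\deg f_2\le2$. Let $s_i$ and $U_i$ be as in Definition 2, and choose $b>\max_j\|\ell_j(U)\|$.

*Step 1: a cubic with pairwise terms.* Introduce variables $w_j,w_j'$, each with mask $2b$. Put

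$$
h_j:=w_j-b,\qquad h_j':=b-w_j',\qquad
z_j:=h_j-\ell_j(y),\qquad z_j':=h_j'-\ell_j(y),
$$

and define

$$
F:=f_2(y)+\sum_j\Bigl[\tfrac32(h_j^2+h_j'^2)\ell_j(y)-h_jh_j'(h_j+h_j')-\Lambda(z_j^2+z_j'^2)\Bigr].
$$

In the affine coordinates $(y,z,z')$, expansion gives

$$
F=f(y)+\sum_j\Bigl[\ell_j(y)\bigl(\tfrac12z_j^2+\tfrac12z_j'^2-4z_jz_j'\bigr)-z_jz_j'(z_j+z_j')-\Lambda(z_j^2+z_j'^2)\Bigr]. \tag{4.5}
$$

The sum in (4.5) is affine in $y$. The $yy$-block of the Hessian is therefore $\nabla^2f(y)$, whatever the values of $z$ and $z'$. The parameter $\Lambda$ only adds $-2\Lambda I$ to the $(z,z')$-block. By compactness and the Schur complement criterion, a sufficiently large $\Lambda$ makes $\nabla^2F$ negative definite for all

$$
(y,w,w')\in\prod_i[0,\Gamma s_i]\times[0,2b\Gamma]^{2r}.
$$

Assign the matrices $bI+\ell_j(U)$ and $bI-\ell_j(U)$ to $w_j$ and $w_j'$. They lie strictly between $0$ and $2bI$. The affine functions $z_j,z_j'$ vanish at this tuple and at its normalized trace. By (4.5), $F$ is a $(\Gamma,d)$-violator.

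In the variables $x:=(y,w,w')$, the cubic part of $F$ is

$$
\sum_j\Bigl[\tfrac32(w_j^2+w_j'^2)\ell_j(y)+w_j^2w_j'-w_j'^2w_j\Bigr]. \tag{4.6}
$$

*Step 2: approximation.* Let $\delta>0$ and put $u_i:=\delta_ix_i$, where $\delta_i:=\delta^2$ for the components of $y$ and $\delta_i:=\delta$ for those of $w,w'$. Since $\phi_{ij}=u_iu_j-u_i^2u_j/(1+u_i)$, we have

$$
\frac{\phi_{ij}(u)}{\delta_i\delta_j}=\frac{x_ix_j}{1+\delta_ix_i},\qquad
\frac{\phi_{ji}(u)-\phi_{ij}(u)}{\delta_i^2\delta_j}
=\frac{x_i^2x_j}{1+\delta_ix_i}-\frac{\delta_j}{\delta_i}\cdot\frac{x_j^2x_i}{1+\delta_jx_j}. \tag{4.7}
$$

Let $\delta\to0$. The first expression tends to $x_ix_j$. The second tends to $x_i^2x_j$ if $x_i$ is an added variable and $x_j$ is a component of $y$. It tends to $x_i^2x_j-x_j^2x_i$ if both are added variables.

These limits hold in $C^2$ on the fixed box. The identities (4.7) also hold for the matrix extensions, so the values at the fixed matrix tuple converge as well.

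The limits span all quadratic forms and all terms of (4.6). Hence a fixed linear combination of the expressions (4.7) converges to $F$ minus its affine part. Both conditions in (4.2) are strict, so they hold for this combination when $\delta$ is small. Multiplying the $i$th mask and matrix by $\delta_i$ gives the required violator in the variables $u$. □

### 4.3 Realization as an interference channel

Consider two users with unit noise and powers $u,u'$, where the first interferes with the second with coefficient one. Their rates add up to

$$
\log(1+u)+\log\Bigl(1+\frac{u'}{1+u}\Bigr)=\log(1+u+u').
$$

This sum is unchanged when power moves from one user to the other. Weak additional crosstalk therefore determines the curvature in that direction.

**Proposition 7.** *Let $\Psi=\sum_{i,j}b_{ij}\phi_{ij}$ be a $(\Gamma,d)$-violator in $L$ variables. For every $K\ge2L$ and $N\ge1$, there is a system with $K$ users and $N$ identical tones such that $\nabla^2R\prec0$ on $\Gamma\Omega$ and $v_d>v_1$.*

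*Proof.* We may assume $K=2L$, since users without crosstalk can be added. Let $s_i$ and $U_i$ be as in Definition 2. Up to an affine function,

$$
\Psi(u)=\sum_i\frac{\lambda_i(u)}{1+u_i},\qquad
\lambda_i(u):=b_{ii}-\sum_{j\ne i}b_{ij}u_j .
$$

Up to the same affine function of $\tau U$, we have $\widehat\Psi(U)=\sum_i\tau\bigl((I+U_i)^{-1}\lambda_i(U)\bigr)$. Write $\lambda_i=\lambda_i^+-\lambda_i^-$, where the affine functions $\lambda_i^\pm$ have nonnegative coefficients and constant terms and do not involve $u_i$.

For each $i$, introduce users $i$ and $i'$, with powers $u_i,u_i'$ and common mask $s_i$. For $\varepsilon>0$, define their noise and crosstalk by

$$
X_i:=1+\varepsilon\lambda_i^+(u),\qquad
X_{i'}:=1+u_i+\varepsilon\lambda_i^-(u).
$$

This is a channel of the form in Section 2.

*Concavity.* Put $t_i:=u_i+u_i'$. In $C^2(\Gamma\Omega)$,

$$
R=\sum_i\log(1+t_i)+\varepsilon\sum_i\Bigl[\frac{\lambda_i(u)}{1+u_i}-\lambda_i^+(u)+\frac{\lambda_i^-(u)}{1+t_i}\Bigr]+O(\varepsilon^2). \tag{4.8}
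$$

For fixed $t$, the last two terms in the bracket are affine in $u$. In the coordinates $(u,t)$, the Hessian is therefore

$$
\begin{pmatrix}
\varepsilon\nabla^2\Psi(u)+O(\varepsilon^2)&O(\varepsilon)\\
O(\varepsilon)&-\operatorname{diag}\bigl((1+t_i)^{-2}\bigr)+O(\varepsilon)
\end{pmatrix}.
$$

For small $\varepsilon$, the lower right block is uniformly negative definite, and its Schur complement is $\varepsilon\nabla^2\Psi(u)+O(\varepsilon^2)\prec0$. Thus $\nabla^2R\prec0$ on $\Gamma\Omega$. By (4.8), all partial derivatives of $R$ with respect to the powers $u_i,u_i'$ are also positive on $\Gamma\Omega$ for small $\varepsilon$.

*Gain.* Take $Q_i:=U_i$ and $Q_{i'}:=s_iI-U_i$. Then $Q\in\Omega_{[d]}$, and $t_i$ takes the value $s_iI$. Expanding the log-determinants gives

$$
R_{[d]}(Q)=\sum_i\log(1+s_i)+\varepsilon\sum_i\Bigl[\tau\bigl((I+U_i)^{-1}\lambda_i(U)\bigr)-\lambda_i^+(\tau U)+\frac{\lambda_i^-(\tau U)}{1+s_i}\Bigr]+O(\varepsilon^2).
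$$

Subtracting (4.8) at $\tau Q$, we find that, for small $\varepsilon$,

$$
R_{[d]}(Q)-R(\tau Q)=\varepsilon\bigl(\widehat\Psi(U)-\Psi(\tau U)\bigr)+O(\varepsilon^2)>0 .
$$

Use this channel on all $N$ tones, with budgets $P_k:=N\tau Q_k$. Since $R$ is concave and increasing on $\Omega$, every feasible power allocation satisfies

$$
\sum_nR(S^n)\le NR\Bigl(\frac1N\sum_nS^n\Bigr)\le NR(\tau Q).
$$

Using $Q$ on every tone is feasible for (2.1). Hence $v_d\ge NR_{[d]}(Q)>NR(\tau Q)=v_1$. □

Combining the three constructions gives the converse to Theorem 1.

**Theorem 4.** *For every sufficiently large $K$ and every $N\ge1$, there are systems with $K$ users and $N$ identical tones of each of the following kinds:*

(a) *$\nabla^2R\prec0$ on $10^{-6}K\,\Omega$, and $v_d>v_1$ for $d=\lfloor(K/8)^{1/6}\rfloor$;*

(b) *$\nabla^2R\prec0$ on $\Omega$, and $v_{128}>v_1$.*

*Proof.* Propositions 5(a) and 6 give a violator of the form required by Proposition 7, with $\Gamma=d^6/\kappa$ and $L\le4d^6$. Thus $2L\le K$. Moreover, $\Gamma/K\to1/720000>10^{-6}$ as $K\to\infty$. This proves (a). Part (b) follows in the same way from Proposition 5(b), since every cubic form is a finite sum of cubes. □

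**Corollary 2.** *Let $\Gamma_K$ be the infimum of all $\Gamma\ge1$ such that every $K$-user system with margin $\Gamma$ satisfies $v_d=v_1$ for all $d$. For all sufficiently large $K$,*

$$
10^{-6}K\le\Gamma_K\le K .
$$

*The same bounds hold for the margin that guarantees concavity of $R_{[d]}$ over $\Omega_{[d]}$ for all $d$.*

*Proof.* The upper bounds follow from Theorem 1 and its proof. The lower bounds follow from Theorem 4(a) and Proposition 1. □

**Remark 2.** In the systems of Theorem 4(a), $R$ is concave and increasing on the enlarged box. Time sharing under the same budgets therefore cannot exceed $v_1$, even if its powers may reach $10^{-6}K$ times the masks. Noncommuting covariance matrices exceed $v_1$ while respecting the original masks.

## 5 Conclusion

Concavity of the sum-rate makes power allocation a convex problem, but it does not make power allocation optimal among Gaussian symbol extensions. For $K$ users, the margin that guarantees this optimality has order exactly $K$. No extra margin is needed for blocks of length two or under Yamamoto's diagonal dominance condition.

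Three questions remain open. First, the constants in Corollary 2 are far apart. Second, the shortest block that can improve a concave system has length between 3 and 128, and we do not know its value. Third, our construction is perturbative, and it does not show how large $v_d/v_1$ can be in a concave system.

## A Proof of Proposition 4

Let $G_1,\dots,G_m$ be independent real symmetric Gaussian matrices. Their entries on and above the diagonal are independent and centered, with variance $2/d$ on the diagonal and $1/d$ off it. We use the standard bound [7, Theorem II.11] that such a matrix $G$ satisfies

$$
\Pr\{\lambda_{\max}(G)\ge2+t\}\le e^{-dt^2/4}\qquad(t>0).
$$

In particular, $\Pr\{\|G\|\ge3\}\le2e^{-d/4}$.

A signed sum of $j$ distinct matrices $G_l$ has the distribution of $\sqrt j\,G$. There are at most $(2m+1)^\kappa$ such sums with $1\le j\le\kappa$. Since $m=d^6$ and $\kappa$ is fixed, a union bound shows that, with probability tending to one, each of these sums has norm less than $3\sqrt j$. The case $j=1$ gives (a).

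For $m\ge\kappa$, the extreme points of

$$
\{z\in\mathbb R^m\mid\|z\|_\infty\le1,\ \|z\|_1\le\kappa\}
$$

have $\kappa$ entries equal to $\pm1$ and all other entries zero. By convexity and homogeneity of the norm, the same event gives

$$
\Bigl\|\sum_lz_lG_l\Bigr\|\le3\sqrt\kappa\,\max\{\|z\|_\infty,\|z\|_1/\kappa\}\qquad(z\in\mathbb R^m),
$$

which implies (b).

Finally, $\mathbb E\,G_{ij}G_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/d$, so $\mathbb ET=J/d$. By independence,

$$
\mathbb E\|T-J/d\|_F^2\le\frac{\mathbb E\|G\|_F^4}{m}=O(d^{-4}).
$$

By (4.3), $\operatorname{tr}(J/d)^2\to2$ and $\operatorname{tr}(J/d)^3\to1$. On a Frobenius ball of fixed radius, the traces of the square and of the cube are Lipschitz with constants independent of the dimension. Hence $\operatorname{tr}T^2\to2$ and $\operatorname{tr}T^3\to1$ in probability. Thus (a)–(c) hold simultaneously with positive probability for every sufficiently large $d$. □
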